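\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\one}{\mathsf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title[Sharp local asymptotics for an entanglement-assisted queue]{Sharp Local Asymptotics for an Entanglement-assisted Queue: Gaussian Fluctuations and Upper Large Deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

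\begin{document}

\begin{abstract}
We consider the model of Elsayed, Izyumtseva, KhudaBukhsh and Rizk, in which a message queue of size of order $n$ interacts with a fast queue of Bell pairs. We determine the joint point probabilities of the two queues up to a factor $1+o(1)$, with an explicit exponent and prefactor. One formula holds uniformly from a small fixed distance below the fluid limit to any fixed level above it. The rates need only be locally absolutely continuous, with an arrival rate that grows at most linearly and is positive up to the level considered. Time ranges over compact subsets of $(0,T^*)$, where $T^*$ is the time at which the fluid limit reaches an equilibrium; $T^*=\infty$ for Lipschitz rates. We deduce a functional central limit theorem before $T^*$ for all such rates, and a total variation approximation of the finite-dimensional laws of both queues. We also correct the limiting variance previously stated for this model.
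\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Two nodes that share Bell pairs can use them to send classical messages faster, but the pairs decay quickly. Elsayed, Izyumtseva, KhudaBukhsh and Rizk \cite{EIKR} model such a link by two queues. Queue A holds a number of messages of order $n$. Queue B holds a few Bell pairs and is renewed on the time scale $1/n$. The coupling goes both ways: the pairs determine how messages are served, and the messages consume the pairs.

For Lipschitz rates, \cite[Theorem 1]{EIKR} shows that the scaled length of queue A converges to the solution $y_A$ of an averaged differential equation. For twice continuously differentiable rates, \cite[Theorem 2]{EIKR} states a Functional Central Limit Theorem (FCLT) around $y_A$. These limits do not give the probability of an individual state, or that of a backlog exceeding $ny_A(t)$ by an amount of order $n$. Here we compute both.

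\paragraph{Mathematical contributions}
We assume that the rates are locally absolutely continuous and that the arrival rate grows at most linearly (Assumption~\ref{ass}). Let $T^*$ be the time at which $y_A$ reaches an equilibrium. It is infinite under the hypotheses of \cite{EIKR}. For a system that starts empty, our main result (Theorem~\ref{thm:local}) says that, for each fixed $z$ and with $x=k/n$,
\begin{equation}\label{eq:intro}
\PP\big(X^{(n)}(t)=(k,z)\big)\sim\frac{A\,\psi^s_x(z)}{\sqrt{2\pi n}}
\exp\Big\{-n\Big(\int_0^x p(y,s)\dd y-st\Big)\Big\}.
\end{equation}
The quantities $p,s,A,\psi$ come from an eigenvalue problem that we solve explicitly, up to the root of one scalar equation. The asymptotic relation is uniform for $t$ in a compact subset of $(0,T^*)$ and $y_A(t)-\delta\le x\le K$. Here $\delta>0$ does not depend on $n$, and $K$ is any level up to which the arrival rate is positive. In particular, $K$ may lie beyond equilibria of the averaged equation. Formula \eqref{eq:intro} thus contains a local central limit theorem, two-sided moderate deviations with vanishing relative error, and exact upper large deviations. Summing it gives overflow probabilities (Corollary~\ref{cor:tail}).

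Theorem~\ref{thm:fclt} then proves the FCLT on $[0,T]$, $T<T^*$, under Assumption~\ref{ass} alone. It also approximates the finite-dimensional laws of both queues in total variation. Our variance differs from the one in \cite{EIKR}, because the function proposed in \cite[Lemma 2]{EIKR} does not solve the Poisson equation when the classical service rate is positive (Remark~\ref{rem:correction}).

The proof of \eqref{eq:intro} uses the Laplace transform in time. One supersolution bounds the transform up to a constant factor, an almost conserved flux identifies the constant, and the exponential holding times give enough smoothness to invert it.

\paragraph{Connection to existing literature on stochastic averaging}
Averaging for Markov processes was developed by Khas'minskii \cite{Kha} and Kurtz \cite{Kur}. The general FCLT of Kang, Kurtz and Popovic \cite[Theorem 2.11]{KKP} gives weak convergence when the averaged drift is continuously differentiable. Our tightness proof uses a Poisson equation as in \cite{KKP,EIKR}. For queues with a single time scale, diffusion limits with Lipschitz rates appear in \cite{MMR}. Large deviation principles for fully coupled systems were proved in \cite{Kif,LL,Pop,KS}, and Popovic \cite{Pop} allows an unbounded fast variable. Our eigenvalue problem is the one used in that theory, whose conclusions concern logarithms of probabilities.

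The closest refined results we know for fully coupled systems are Bakhtin's Cram\'er asymptotics for moderate deviations \cite{Bak}, and the local central limit theorem of De Simoi and Liverani \cite{DSL} for $C^4$ fast--slow maps of the torus. Exact large deviations in the sense of Bahadur and Rao \cite{BR} are known for additive functionals of a fixed Markov chain \cite{Mil,KM}, and local limit theorems for locally stationary chains \cite{HW}. In those settings the sum does not feed back into the chain. Prefactors like ours have long been computed by formal WKB expansions \cite{KMST,AM}. We know of no earlier proof of a formula like \eqref{eq:intro}, at deviations of order $n$, for a fully coupled jump process with an unbounded fast component.

Several of our tools have classical origins. Integrability of the derivative is the hypothesis of Levinson's asymptotic theory of linear differential equations \cite{Lev}. Dolgopyat and Goldsheid prove local limit theorems for walks on a strip of finite width \cite{DG1}, and use a conserved flux to study their Green functions \cite{DG2}. Lemma~\ref{lem:liouville} is a statement of Choquet--Deny type. Passing from a tilted local limit theorem to exact large deviations is standard; see \cite{CS}.

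Section~\ref{sec:model} sets up the model. Section~\ref{sec:local} proves \eqref{eq:intro}, and Section~\ref{sec:fclt} the FCLT. Section~\ref{sec:disc} discusses consequences and limitations. Two quoted results are stated in Appendix~\ref{sec:app}.

\paragraph{Notational conventions}
Functions on $\N=\{0,1,\dots\}$ are column vectors and measures are row vectors, so $\nu f=\sum_z\nu(z)f(z)$. The constant function is $\one$. For $R>1$ we put $w_R(z)=(1+z)R^z$ and $\|\nu\|_R=\sum_z|\nu(z)|w_R(z)$. The letters $c,C$ denote positive constants that may change from line to line. They depend neither on $n$ nor on the variables in which uniformity is claimed. The space $D([0,T],\R)$ carries the Skorohod topology.

\section{Stochastic Model}\label{sec:model}

Fix $\lambda,\mu>0$. The Markov chain $X^{(n)}=(X^{(n)}_A,X^{(n)}_B)$ on $\N^2$ records the two queue lengths. From the state $(j,z)$, with $y=j/n$, it has five transitions:
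\[
\begin{array}{c|ccccc}
\text{jump}&(1,0)&(0,1)&(-1,0)&(-1,-1)&(0,-1)\\ \hline
\text{rate}/n&r_1(y)&\lambda&r_3(y)\one_{\{0\}}(z)&r_4(y)z&\mu z
\end{array}
\]
They represent message arrival, pair generation, classical service, assisted service and decay. We call $j$ the \emph{level}, write $Q(y,z)$ for the sum of the bottom row, and set $r=(r_1,r_3,r_4)$. The following holds throughout.

\begin{assumption}\label{ass}
The functions $r_1,r_3,r_4:\R_+\to\R_+$ are absolutely continuous on bounded intervals, $r_1(0)>0$, $r_3(0)=r_4(0)=0$, and $r_1(y)\le C(1+y)$.
\end{assumption}

The growth condition prevents explosion. Define
\[
\kappa=r_4+\mu,\qquad m=\lambda/\kappa,\qquad G=r_1-r_3e^{-m}-r_4m,
\]
and let $\pi_y$ be the Poisson law with mean $m(y)$. Note that $G(0)>0$. Let $x^*\in(0,\infty]$ be the first zero of $G$, and put
\[
\Theta(x)=\int_0^x\frac{\dd y}{G(y)}\quad(0\le x<x^*),\qquad T^*=\Theta(x^*-).
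\]
The fluid limit $y_A=\Theta^{-1}$ solves $\dot y_A=G(y_A)$, $y_A(0)=0$, on $[0,T^*)$. If $r$ is locally Lipschitz, then $T^*=\infty$. Indeed, $G(y)\le C(x^*-y)$ on $[0,x^*]$ when $x^*<\infty$, and $G(y)\le C(1+y)$ in any case.

It is convenient to use the slowed chain $\xi(u)=X^{(n)}(u/n)$. For $f:\N\to\R$ let
\begin{gather*}
\cU_yf(z)=r_1(y)f(z),\qquad \cD_yf(z)=r_3(y)\one_{\{0\}}(z)f(0)+r_4(y)zf(z-1),\\
\cN_yf(z)=\lambda f(z+1)+\mu zf(z-1)-Q(y,z)f(z).
\end{gather*}
A level $j$ used as a subscript on these operators stands for $y=j/n$. Writing $f_j=f(j,\cdot)$ for a function on $\N^2$, the generator of $\xi$ is
\[
(\cL f)_j=\cU_jf_{j+1}+\cD_jf_{j-1}+\cN_jf_j.
\]
Since $\cD_0=0$, terms involving level $-1$ are always absent.

\section{Sharp Local Limit Theorem}\label{sec:local}

We begin with the frozen and tilted operator
\[
\cB_{y,p}=e^p\cU_y+e^{-p}\cD_y+\cN_y,\qquad p\in\R.
\]
Its first two derivatives in $p$ are $\cB'=e^p\cU_y-e^{-p}\cD_y$ and $\cB''=e^p\cU_y+e^{-p}\cD_y$. Suppressing $y$, put $q=(r_4e^{-p}+\mu)/\kappa$, $M=mq$, and
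\[
\Phi_z(\alpha)=1+\alpha\int_0^1u^{\alpha-1}\big((1-u)^ze^{Mu}-1\big)\dd u,\qquad\alpha>-1.
\]
Integrals of this kind are familiar from hitting times of the $M/M/\infty$ queue \cite[Chapter 6]{Rob}.

\begin{lemma}\label{lem:eigen}
There is a unique $\alpha>-1$ such that
\begin{equation}\label{eq:alpha}
\Phi_0(\alpha)>0,\qquad \kappa\alpha e^M=r_3(e^{-p}-1)\Phi_0(\alpha).
\end{equation}
With this $\alpha$, define
\begin{gather*}
H(y,p)=r_1(e^p-1)+r_4m(e^{-p}-1)+\kappa\alpha,\\
\phi_{y,p}(z)=q^z\Phi_z(\alpha),\qquad
\psi_{y,p}(z)=\frac{m^z\Phi_z(\alpha)/z!}{\sum_{i\ge0}M^i\Phi_i(\alpha)^2/i!}.
\end{gather*}
\begin{enumerate}
\item[(i)] We have $\phi,\psi>0$, $\psi\phi=1$ and $\cB\phi=H\phi$. The solutions of $\nu\cB=H\nu$ are the multiples of $\psi$.
\item[(ii)] $H,\phi(z),\psi(z)$ are smooth functions of $(r(y),p)$. On each compact set of these parameters there is $R_0$ such that $\phi(z)$, $1/\phi(z)$, $z!\,\psi(z)$ and their derivatives of order at most two are $O(R_0^z)$.
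\item[(iii)] $H_p=\psi\cB'\phi$ and $H_{pp}\ge r_1e^p$. At $p=0$ we have $\phi=\one$, $\psi=\pi_y$, $H=0$ and $H_p=G(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:eigen}]
For $\alpha\ne0$,
\[
\frac{\Phi_0(\alpha)}{\alpha}=\sum_{i\ge0}\frac{M^i}{i!\,(i+\alpha)}.
\]
This function has negative derivative. It runs from $+\infty$ to $-\infty$ on $(-1,0)$, vanishing at one point $\alpha_*$, and from $+\infty$ to $0$ on $(0,\infty)$. Hence $\Phi_0>0$ exactly on $(\alpha_*,\infty)$. The function $\alpha/\Phi_0(\alpha)$ maps this interval onto $\R$ with positive derivative, which equals $1$ at $0$. So $\alpha$ exists, is unique, and is smooth in the parameters.

The integrand bound $|(1-u)^ze^{Mu}-1|\le C(1+z)u$ shows that $\Phi_z$ and its parameter derivatives are $O(1+z)$. For $\alpha>0$ we have
\[
\Phi_z=\alpha\int_0^1u^{\alpha-1}(1-u)^ze^{Mu}\dd u\ge2^{-z-\alpha},
\]
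and for $\alpha\le0$ we have $\Phi_z\ge\Phi_0>0$. This gives positivity and (ii).

The functions $f_z(u)=(1-u)^ze^{Mu}$ satisfy $M(f_{z+1}-f_z)+z(f_{z-1}-f_z)=-uf_z'$. Integration by parts gives
\[
M(\Phi_{z+1}-\Phi_z)+z(\Phi_{z-1}-\Phi_z)=\alpha\Phi_z-\alpha e^M\one_{\{0\}}(z)
\]
for $\alpha>0$, and by analyticity for all $\alpha>-1$. On the other hand,
\begin{align*}
q^{-z}\cB\phi(z)={}&\big(r_1(e^p-1)+\lambda(q-1)+r_3(e^{-p}-1)\one_{\{0\}}(z)\big)\Phi_z\\
&+\kappa\big(M(\Phi_{z+1}-\Phi_z)+z(\Phi_{z-1}-\Phi_z)\big).
\end{align*}
Since $\lambda(q-1)=r_4m(e^{-p}-1)$, equation \eqref{eq:alpha} yields $\cB\phi=H\phi$. The matrix $\cB$ is tridiagonal with $\cB(z,z+1)=\lambda$ and $\cB(z,z-1)=\kappa qz$. It is therefore symmetric for the weights $(m/q)^z/z!$, so $\psi\cB=H\psi$. Any solution of this recurrence is determined by its value at $0$. This proves (i).

Differentiating $\cB\phi=H\phi$ and applying $\psi$ gives $H_p=\psi\cB'\phi$. At $p=0$ we have $q=1$ and $\alpha=0$, which gives the stated values.

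For the convexity, denote the five jumps by $(d_i,d_i')$ and their rates for $\xi$ by $\rho_i(z)$. Define the tilted rates
\begin{equation}\label{eq:tilted}
\tilde\rho_i(z)=\rho_i(z)e^{pd_i}\frac{\phi(z+d_i')}{\phi(z)},\qquad\text{so that}\qquad\sum_i\tilde\rho_i(z)=Q(y,z)+H.
\end{equation}
Let $\ell=\log\phi$ and $\nabla_if(z)=f(z+d_i')-f(z)$. Differentiating the last identity twice in $p$ gives
\[
H_{pp}=\sum_i\tilde\rho_i\,(d_i+\nabla_i\ell_p)^2+\phi^{-1}(\cB-H)(\phi\ell_{pp}).
\]
Average over $z$ with the probabilities $\psi(z)\phi(z)$. All sums converge absolutely by (ii). The last term averages to zero, and the message arrivals alone contribute $r_1e^p$.
\end{proof}

Consider the relatively open set
\[
\cO=\big\{(y,s)\in\R_+\times\R:\ r_1(y)>0,\ s>-\lambda,\ s>\inf\nolimits_pH(y,p)\big\}.
\]
For $(y,s)\in\cO$, Lemma~\ref{lem:eigen}(iii) shows that there is a unique $p(y,s)$ with
\[
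H(y,p(y,s))=s,\qquad v(y,s):=H_p(y,p(y,s))>0.
\]
It is a smooth function of $(r(y),s)$. If $r_1(y)>0$ and $s>0$, then $(y,s)\in\cO$ and $p(y,s)>0$. If $G(y)>0$, then $(y,0)\in\cO$, $p(y,0)=0$ and $v(y,0)=G(y)$.

Let $\phi_y^s$ and $\psi_y^s$ be the eigenvectors at $p=p(y,s)$. Evaluating $\cB'$ and $\cB''$ at the same point, define for almost every $y$
\[
b(y,s)=\frac{1}{v(y,s)}\,\psi_y^s\Big(\cB'\,\partial_y\phi_y^s+\tfrac12\,\partial_yp(y,s)\,\cB''\phi_y^s\Big).
\]
By the chain rule, $b(y,s)=\beta(r(y),s)\cdot r'(y)$ for a continuously differentiable vector function $\beta$. For $0\le x_0<x$ with $[0,x]\times\{s\}\subset\cO$, we introduce four continuous functions of $(x_0,x,s)$:
\begin{equation}\label{eq:defs}
\begin{aligned}
\cT&=\int_{x_0}^x\frac{\dd y}{v(y,s)},&
\Sigma&=\int_{x_0}^x\frac{H_{pp}(y,p(y,s))}{v(y,s)^3}\dd y,\\
I&=\int_{x_0}^xp(y,s)\dd y-s\cT,&\qquad
A&=\frac{\exp\int_{x_0}^xb(y,s)\dd y}{v(x,s)\sqrt\Sigma}.
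\end{aligned}
\end{equation}
Since $\partial_sp=1/v$,
\begin{equation}\label{eq:sder}
\partial_s\int_{x_0}^xp(y,s)\dd y=\cT,\qquad\partial_s\cT=-\Sigma<0,\qquad\partial_sI=s\Sigma.
\end{equation}

We now turn to the Green function. Fix $L>0$ and a compact interval $\cS$ with $[0,L]\times\cS\subset\cO$. The estimates below are uniform in $s\in\cS$. Let $N=\lfloor nL\rfloor$, and let $\zeta$ be the first time $\xi$ reaches level $N$. For states $o,o'$ below level $N$, put
\[
g_s(o,o')=\int_0^\infty e^{-su}\,\PP_o(\xi(u)=o',\,u<\zeta)\dd u.
\]
For a path $\gamma=(\gamma_0,\dots,\gamma_l)$ of the jump chain, let $Q_i$ be $s$ plus the total jump rate of $\xi$ at $\gamma_i$. Thus $Q_i\ge s+\lambda>0$. Put $\varpi(\gamma)=\prod_{i<l}\cL(\gamma_i,\gamma_{i+1})/\prod_{i\le l}Q_i$, and let $d_\gamma$ be the density of a sum of independent exponential variables with rates $Q_0,\dots,Q_l$. Summing over the paths from $o$ to $o'$ that stay below level $N$, we have
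\begin{equation}\label{eq:paths}
e^{-su}\,\PP_o(\xi(u)=o',\,u<\zeta)=\sum_\gamma\varpi(\gamma)d_\gamma(u),\qquad g_s(o,o')=\sum_\gamma\varpi(\gamma).
\end{equation}

Write $p_j,v_j,\phi_j,\psi_j$ for $p(y,s),v(y,s),\phi_y^s,\psi_y^s$ at $y=j/n$, and set
\[
S_j=n\int_0^{j/n}p(y,s)\dd y,\qquad
\Omega_j=\Big[\frac{j-1}n,\frac{j+1}n\Big]\cap[0,L],\qquad
\omega_j=\int_{\Omega_j}|r'(y)|\dd y.
\]
Absolute continuity gives $\sum_j\omega_j\le C$ and $\max_j\omega_j\to0$.

\begin{lemma}\label{lem:apriori}
For every sufficiently large $R$ there is $C$ such that, for all large $n$, all $0\le k_0,k<N$ and all $z_0\in\N$,
\[
\big\|g_s\big((k_0,z_0),(k,\cdot)\big)\big\|_R\le Ce^{S_{k_0}-S_k}R^{z_0}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
We lower the tilt slightly to obtain a strict supersolution for the frozen operator. We then let the decrease depend on the level, keeping its sum bounded.

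\paragraph{The frozen supersolution}
Since $v$ is bounded below, there are $\delta_*\in(0,1]$ and $c_1>0$ such that $\hat p=p(y,s)-\delta$ satisfies $H(y,\hat p)\le s-c_1\delta$ for $0\le\delta\le\delta_*$. Take $R$ larger than $R_0$ and $2q$ on a compact box containing all these parameters, and let $e_R(z)=R^z$. Then
\[
(\cB_{y,\hat p}-s)e_R(z)\le(C-\mu z/2)R^z\le-\tfrac\mu4w_R(z)+C_1\phi_{y,\hat p}(z),
\]
because $\phi$ is bounded below on finite sets. Hence $f_{y,\delta}=\phi_{y,\hat p}+(c_1/C_1)\,\delta e_R$ satisfies
\begin{equation}\label{eq:frozen}
(\cB_{y,\hat p}-s)f_{y,\delta}\le-c_2\,\delta\,w_R,\qquad 0<f_{y,\delta}\le Ce_R.
\end{equation}

\paragraph{The level-dependent supersolution}
For $\eta\in(0,1]$, to be chosen, let
\[
\delta_j=\frac{\delta_*}2e^{-\eta|j-k|}+\frac1\eta\sum_{l=0}^Ne^{-\eta|j-l|}\omega_l.
\]
For large $n$ we have $\delta_j\le\delta_*$. Moreover,
\[
\omega_j\le\eta\delta_j,\qquad|\delta_{j\pm1}-\delta_j|\le2\eta\delta_j,\qquad\sum_j\delta_j\le C(\eta).
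\]
For $0\le j\le N$ put $\hat S_j=S_j-\sum_{l=0}^j\delta_l$, $f_j=f_{j/n,\delta_j}$ and $h_j=e^{\hat S_j}f_j$. With constants independent of $\eta$,
\[
\hat S_{j\pm1}-\hat S_j=\pm(p_j-\delta_j)+O(\eta\delta_j),\qquad|f_{j\pm1}-f_j|\le C\eta\delta_je_R.
\]
Also $(\cU_j+\cD_j)e_R\le Cw_R$. Comparing with \eqref{eq:frozen}, we get for $j<N$
\[
e^{-\hat S_j}\big((\cL-s)h\big)_j\le(-c_2+C\eta)\delta_jw_R\le-\tfrac{c_2}2\delta_jw_R,
\]
once $\eta$ is fixed small enough.

Apply Dynkin's formula to $e^{-su}h(\xi(u))$, stopped at $\zeta$, at a fixed time, and when queue B first exceeds a fixed size. Since $h\ge0$, monotone convergence gives
\[
\sum_{o'}g_s(o,o')\,(s-\cL)h(o')\le h(o).
\]
Keep only the terms at level $k$, where $\delta_k\ge\delta_*/2$. The claim follows because $\hat S_j-S_j$ is bounded.
\end{proof}

Level $N$ is reached by an arrival at level $N-1$. Therefore
\[
\E_o[e^{-s\zeta};\zeta<\infty]=r_1\big(\tfrac{N-1}n\big)\sum_zg_s\big(o,(N-1,z)\big).
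\]
For fixed $z_0$ and $0<s\in\cS$, Lemma~\ref{lem:apriori} and Markov's inequality now give
\begin{equation}\label{eq:kill}
\PP_{(k_0,z_0)}(\zeta\le nt)\le C\exp\Big\{-n\Big(\int_{k_0/n}^Lp(y,s)\dd y-st\Big)\Big\}.
\end{equation}

The next lemma will identify the shape of the Green function near a given level.

\begin{lemma}\label{lem:liouville}
Fix $p$ and $y$ with $r_1(y)>0$. Let $(\nu_j)_{j\in\Z}$ be nonnegative measures on $\N$ such that $\sup_j\|\nu_j\|_R<\infty$ for all $R$ and
\[
e^p\nu_{j-1}\cU_y+e^{-p}\nu_{j+1}\cD_y+\nu_j\cN_y=H(y,p)\nu_j,\qquad j\in\Z.
\]
Then there is $a\ge0$ such that $\nu_j=a\psi_{y,p}$ for all $j$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:liouville}]
Let $\tilde\cL$ and $P_u$ be the generator and semigroup of the chain on $\Z\times\N$ with the rates \eqref{eq:tilted}. Its total rate is $O(1+z)$, so it does not explode. The equation says that $\tilde\nu(j,z)=\nu_j(z)\phi(z)$ satisfies $\tilde\nu\tilde\cL=0$. We have
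\begin{equation}\label{eq:summable}
\sum_z(1+z)\sup_j\tilde\nu(j,z)<\infty,\qquad\sum_jP_u\big((j,z),o'\big)\le1,
\end{equation}
where the second bound follows from translation invariance. These bounds justify summing the backward equation $P_u=\mathrm{Id}+\int_0^u\tilde\cL P_{u'}\dd u'$ against $\tilde\nu$. Thus $\tilde\nu P_u=\tilde\nu$.

The jumps $(1,0)$ have the constant rate $r_1e^p$ and do not affect the other rates. Hence $\tilde\nu P_u$ is the convolution in $j$ of $\tilde\nu P_u^\circ$ with the Poisson law $\Pi_u$ of mean $r_1e^pu$, where $P_u^\circ$ is the semigroup without these jumps. As in \eqref{eq:summable}, $\tilde\nu P_u^\circ\le C$ uniformly in $u$. Consequently,
\[
|\tilde\nu(j+1,z)-\tilde\nu(j,z)|\le C\sum_{l\in\Z}|\Pi_u(l+1)-\Pi_u(l)|=2C\max_l\Pi_u(l).
\]
The right side tends to $0$ as $u\to\infty$. So $\nu_j$ does not depend on $j$, and Lemma~\ref{lem:eigen}(i) applies.
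\end{proof}

In the next two lemmas, $\varepsilon>0$ and $z_0$ are fixed, $o=(k_0,z_0)$, $x_0=k_0/n$ and $x=k/n$. The assertions are uniform over
\begin{equation}\label{eq:window}
s\in\cS,\qquad x_0\ge0,\qquad x_0+\varepsilon\le x\le L-\varepsilon.
\end{equation}

\begin{lemma}\label{lem:green}
For each $z$,
\[
e^{S_k-S_{k_0}}g_s\big(o,(k,z)\big)=A\sqrt\Sigma\;\phi_{x_0}^s(z_0)\,\psi_x^s(z)+o(1).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:green}]
Put $\nu_j=e^{S_j-S_{k_0}}g_s(o,(j,\cdot))$, with $\nu_{-1}=\nu_N=0$. By Lemma~\ref{lem:apriori}, $\max_j\|\nu_j\|_R$ stays bounded for every $R$. Decomposing \eqref{eq:paths} according to the last step gives, for $0\le j<N$,
\begin{multline}\label{eq:forward}
e^{S_j-S_{j-1}}\nu_{j-1}\cU_{j-1}+e^{S_j-S_{j+1}}\nu_{j+1}\cD_{j+1}+\nu_j(\cN_j-s)\\
=-\one_{\{k_0\}}(j)\,\one_{\{z_0\}}.
\end{multline}
From now on $R$ is large and fixed.

\paragraph{The flux}
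Define $J_{-1}=0$ and
\begin{align*}
J_j&=e^{S_{j+1}-S_j}\nu_j\cU_j\phi_{j+1}-e^{S_j-S_{j+1}}\nu_{j+1}\cD_{j+1}\phi_j,\\
E_j&=\cU_j\big(e^{S_{j+1}-S_j}\phi_{j+1}-e^{p_j}\phi_j\big)+\cD_j\big(e^{S_{j-1}-S_j}\phi_{j-1}-e^{-p_j}\phi_j\big).
\end{align*}
Apply \eqref{eq:forward} to $\phi_j$ and use $\cB_{j/n,p_j}\phi_j=s\phi_j$. This yields
\begin{equation}\label{eq:flux}
J_j-J_{j-1}=\nu_jE_j+\phi_{k_0}(z_0)\one_{\{k_0\}}(j),\qquad|E_j|\le C\omega_jw_R.
\end{equation}
The $J_j$ are uniformly bounded.

\paragraph{The local shape}
Call $j\le k$ \emph{good} if $j\ge\sqrt n$ and $|j-k_0|\ge\sqrt n$. We claim that, uniformly over good $j$,
\begin{equation}\label{eq:shape}
\big\|\nu_j-(J_{j-1}/v_j)\,\psi_j\big\|_R\to0.
\end{equation}
Take any sequence of parameters and good levels with $n\to\infty$. Sets bounded in $\|\cdot\|_{2R}$ are relatively compact in $\|\cdot\|_R$. So, along a subsequence, $j/n\to y$, $s\to\bar s$, and $\nu_{j+i}\to\bar\nu_i$ in $\|\cdot\|_R$ for every $i\in\Z$.

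By \eqref{eq:forward} and Fatou's lemma, $(\bar\nu_i)$ satisfies the hypotheses of Lemma~\ref{lem:liouville} with $p=p(y,\bar s)$. Thus $\bar\nu_i=a\psi_y^{\bar s}$ for all $i$. It follows that $J_{j-1}\to a\,\psi_y^{\bar s}\cB'\phi_y^{\bar s}=a\,v(y,\bar s)$, which proves \eqref{eq:shape}.

\paragraph{The change of the flux}
Let $\bar r_j=n\int_{j/n}^{(j+1)/n}r'(y)\dd y$ and
\[
\epsilon_j=\omega_j^2+\int_{\Omega_j}|r'(y)-\bar r_j|\dd y.
\]
Then $\sum_{j<N}\epsilon_j\to0$. For the sum of the integrals, this is clear when $r'$ is continuous. It follows in general by density, since that sum is a seminorm of $r'$ bounded by $C\|r'\|_{L^1}$.

Regard $p(y,s)$ and $\phi_y^s$ as functions of $r$, and let $\dot p_j,\dot\phi_j$ be their derivatives at $r(j/n)$ in the direction $\bar r_j$. On $\Omega_j$ we have $r(y)-r(j/n)=(y-j/n)\bar r_j+O(\epsilon_j)$ and $|r(y)-r(j/n)|\le\omega_j$. Taylor's formula gives
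\[
S_{j\pm1}-S_j=\pm p_j+\frac{\dot p_j}{2n}+O(\epsilon_j),\qquad
\phi_{j\pm1}(z)=\phi_j(z)\pm\frac{\dot\phi_j(z)}n+O(\epsilon_jR^z).
\]
Hence $E_j=n^{-1}(\cB'\dot\phi_j+\frac12\dot p_j\cB''\phi_j)+O(\epsilon_jw_R)$, and so
\begin{equation}\label{eq:transport}
\frac{\psi_jE_j}{v_j}=\frac{\beta(r(j/n),s)\cdot\bar r_j}n+O(\epsilon_j)=b_j+O(\epsilon_j),
\end{equation}
where $b_j=\int_{j/n}^{(j+1)/n}b(y,s)\dd y=O(\omega_j)$.

Only $O(\sqrt n)$ levels $j\le k$ are not good. Their $\omega_j$ sum to $o(1)$, because $r'$ is integrable. Combining \eqref{eq:flux}--\eqref{eq:transport}, we obtain for $j\le k$
\[
J_j=(1+b_j)J_{j-1}+\phi_{k_0}(z_0)\one_{\{k_0\}}(j)+\epsilon_j',\qquad\sum_{j\le k}|\epsilon_j'|\to0.
\]
Since $\sum_j|b_j|\le C$ and $\max_j|b_j|\to0$, solving the recursion gives
\[
J_{k-1}=\phi_{k_0}(z_0)\exp\int_{x_0}^xb(y,s)\dd y+o(1).
\]
It remains to use \eqref{eq:shape} at the good level $k$.
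\end{proof}

To invert the Laplace transform, we need regularity in time.

\begin{lemma}\label{lem:lip}
Let $\chi_z(u)=e^{S_k-S_{k_0}-su}\,\PP_o(\xi(u)=(k,z),\,u<\zeta)$ for $u\ge0$, and $\chi_z(u)=0$ for $u<0$. For every large fixed $R$ and all large $n$, each $\chi_z$ is Lipschitz on $\R$ with constant at most $CR^{-z}/n$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
A path $\gamma$ from $o$ to $(k,z)$ has $l\ge\varepsilon n$ steps. Let $\Lambda(\gamma)=\sum_{i\le l}Q_i^2$. At least half of the $l+1$ numbers $Q_i^2$ are at most $2\Lambda/(l+1)$. The Fourier transform of $d_\gamma$ has modulus $\prod_i(1+\theta^2/Q_i^2)^{-1/2}$. Fourier inversion therefore gives
\[
\sup|d_\gamma'|\le\int_\R|\theta|\Big(1+\frac{(l+1)\theta^2}{2\Lambda}\Big)^{-(l+1)/4}\dd\theta=\frac{8\Lambda}{(l+1)(l-3)}\le\frac{C\Lambda}{n^2}.
\]
Splitting a path at each of its states shows that
\[
\sum_\gamma\varpi(\gamma)\Lambda(\gamma)=\sum_{j<N}\sum_{z'}g_s\big(o,(j,z')\big)\big(Q(\tfrac jn,z')+s\big)^3g_s\big((j,z'),(k,z)\big).
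\]
By Lemma~\ref{lem:apriori}, the last factor is at most $Ce^{S_j-S_k}R^{z'-z}$. Since $(1+z')^3R^{z'}\le Cw_{2R}(z')$, the same lemma with $2R$ bounds each inner sum by $Ce^{S_{k_0}-S_k}R^{-z}$. There are $O(n)$ levels, so the claim follows from \eqref{eq:paths}.
\end{proof}

We can now prove the main result.

\begin{theorem}[Sharp Local Limit Theorem]\label{thm:local}
Suppose Assumption~\ref{ass} holds, and fix $\varepsilon>0$ and $z_0\in\N$. Let $K$ and $\cS_0$ satisfy one of the following conditions:
\begin{enumerate}
\item[(a)] $K<x^*$ and $\cS_0=[-s_0,s_0]$, where $s_0=s_0(K)>0$ is small enough;
\item[(b)] $r_1>0$ on $[0,K]$, and $\cS_0$ is any compact interval in $(0,\infty)$.
\end{enumerate}
Put $x_0=k_0/n$, $x=k/n$ and $t=\cT(x_0,x,s)$, and let $I,A$ be given by \eqref{eq:defs}. Then
\begin{equation}\label{eq:main}
\sum_{z\ge0}\Big|\sqrt{2\pi n}\,e^{nI}\,\PP_{(k_0,z_0)}\big(X^{(n)}(t)=(k,z)\big)-A\,\phi_{x_0}^s(z_0)\,\psi_x^s(z)\Big|\longrightarrow0
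\end{equation}
as $n\to\infty$, uniformly over $s\in\cS_0$ and integers $k_0\ge0$, $k_0+\varepsilon n\le k\le Kn$.

In particular, let $k_0=0$, so that $\phi_{x_0}^s=\one$. Let $0<t_*\le T<T^*$, and let $K>y_A(T)$ be such that $r_1>0$ on $[0,K]$. There is $\delta>0$ such that, for
\begin{equation}\label{eq:range}
t_*\le t\le T,\qquad y_A(t)-\delta\le x\le K,
\end{equation}
the equation $\cT(0,x,s)=t$ has a unique solution $s=s(t,x)$. With this $s$, \eqref{eq:main} holds uniformly over \eqref{eq:range}.
\end{theorem}

For fixed $z$, the main term in \eqref{eq:main} is bounded away from $0$. The theorem therefore gives a vanishing relative error, as stated in \eqref{eq:intro}.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
In case (a), choose $L\in(K,x^*)$, then $\cS=[-s_1,s_1]$ with $[0,L]\times\cS\subset\cO$, and require $s_0<s_1$. In case (b), choose $L>K$ with $r_1>0$ on $[0,L]$, and a compact interval $\cS\subset(0,\infty)$ containing $\cS_0$ in its interior. After decreasing $\varepsilon$, condition \eqref{eq:window} holds. By compactness, it suffices to prove \eqref{eq:main} along sequences for which $(x_0,x,s)$ converges. Let $\bar\Sigma>0$ and $\bar a_z>0$ be the limits of $\Sigma$ and $A\phi_{x_0}^s(z_0)\psi_x^s(z)$.

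\paragraph{Inversion of the Laplace transform}
Put $f_{n,z}(w)=\sqrt n\,\chi_z(nt+\sqrt n\,w)$. Fix $\theta\in\R$ and let $s'=s+\theta/\sqrt n$. By \eqref{eq:sder} and $t=\cT$,
\[
n\int_{x_0}^x\big(p(y,s')-p(y,s)\big)\dd y=\sqrt n\,\theta t-\tfrac12\theta^2\Sigma+O(n^{-1/2}).
\]
Lemma~\ref{lem:green}, applied at $s'$, therefore gives
\[
\int_\R e^{-\theta w}f_{n,z}(w)\dd w
=e^{\sqrt n\theta t+n\int_{x_0}^xp(y,s)\dd y}\,g_{s'}\big(o,(k,z)\big)
\longrightarrow\bar a_z\sqrt{\bar\Sigma}\,e^{\theta^2\bar\Sigma/2}.
\]
By Theorem~\ref{thm:mgf}, the measures $f_{n,z}(w)\dd w$ converge weakly to the measure with density $\bar a_z(2\pi)^{-1/2}e^{-w^2/(2\bar\Sigma)}$. By Lemma~\ref{lem:lip}, for every $\eta>0$,
\[
\Big|f_{n,z}(0)-\frac1{2\eta}\int_{-\eta}^\eta f_{n,z}(w)\dd w\Big|\le C\eta R^{-z}.
\]
Letting $n\to\infty$ and then $\eta\to0$ shows that $\sqrt{2\pi}f_{n,z}(0)\to\bar a_z$. Taking $\eta=1$ and using Lemma~\ref{lem:apriori} gives $f_{n,z}(0)\le CR^{-z}$, so the convergence holds in $\ell^1(\N)$. Finally,
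\[
f_{n,z}(0)=\sqrt n\,e^{nI}\,\PP_o\big(X^{(n)}(t)=(k,z),\ \zeta>nt\big).
\]

\paragraph{Removal of the stopping time}
We must show that $\sqrt n\,e^{nI}\PP_o(\zeta\le nt)\to0$. In case (b), \eqref{eq:kill} gives
\[
e^{nI}\,\PP_o(\zeta\le nt)\le C\exp\Big(-n\int_x^Lp(y,s)\dd y\Big)\le Ce^{-cn}.
\]
In case (a), \eqref{eq:sder} gives $I\le Cs_0^2$ and $t\le\Theta(K)-\Theta(x_0)+Cs_0$. For $0<s''\le s_1$, it follows that
\[
\int_{x_0}^Lp(y,s'')\dd y-s''t\ge s''\big(\Theta(L)-\Theta(K)-Cs_0-Cs''\big).
\]
Fix a small $s''$. The right side is then at least some $c_0>0$ for all small $s_0$. Decrease $s_0$ until $I\le c_0/2$, and apply \eqref{eq:kill} at $s''$. This proves \eqref{eq:main}.

\paragraph{The range for an empty message queue}
The values of $s$ for which $\cT(0,x,s)$ is defined form an interval, so uniqueness follows from \eqref{eq:sder}. Choose $K_0\in(y_A(T),x^*)$ and let $s_0=s_0(K_0)$. Suppose $|x-y_A(t)|\le\delta$ with $\delta$ small. Then $y_A(t_*)/2\le x\le K_0$ and $|\cT(0,x,0)-t|\le C\delta$, while $\partial_s\cT\le-c$ on $[-s_0,s_0]$. For small $\delta$ there is thus a solution in $[-s_0,s_0]$, and case (a) applies.

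Now suppose $y_A(t)+\delta\le x\le K$. For a small fixed $s>0$,
\[
\cT(0,x,s)\ge\cT(0,y_A(t)+\delta,s)\ge t+c\delta-Cs>t.
\]
As $s\to\infty$, we have $p(y,s)\to\infty$ uniformly on $[0,K]$, because $H$ is locally bounded. Lemma~\ref{lem:eigen}(iii) gives $v\ge G+r_1(e^p-1)$ for $p\ge0$, so $\cT(0,K,s)\to0$. The solution therefore exists and lies in a fixed compact subset of $(0,\infty)$, and case (b) applies.
\end{proof}

\begin{corollary}\label{cor:tail}
Let $X^{(n)}(0)=(0,0)$, $0<t<T^*$ and $x>y_A(t)$, with $r_1>0$ on $[0,x]$. Write $I_t(x')=I(0,x',s(t,x'))$, $s=s(t,x)$, $p=p(x,s)>0$ and $k=\lceil nx\rceil$. Then
\[
\PP\big(X_A^{(n)}(t)\ge k\big)\sim\frac{A(0,x,s)\,\psi_x^s\one}{(1-e^{-p})\sqrt{2\pi n}}\,e^{-nI_t(k/n)}.
\]
Moreover, for all $j,z\in\N$,
\[
\PP\big(X^{(n)}(t)=(k+j,z)\,\big|\,X_A^{(n)}(t)\ge k\big)\to(1-e^{-p})e^{-pj}\,\frac{\psi_x^s(z)}{\psi_x^s\one}.
\]
\end{corollary}

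\begin{proof}[Proof of Corollary~\ref{cor:tail}]
By \eqref{eq:sder} and the implicit function theorem, $I_t'(x')=p(x',s(t,x'))$. This derivative is continuous and positive on $[x,L]$ for some $L>x$. Hence $n\big(I_t((k+j)/n)-I_t(k/n)\big)$ tends to $pj$, and is at least $cj$ while $k+j\le nL$. Sum \eqref{eq:main} over these levels, using dominated convergence. By \eqref{eq:kill}, the higher levels contribute an exponentially smaller amount.
\end{proof}

\section{Functional Central Limit Theorem}\label{sec:fclt}

In this section $X^{(n)}(0)=(0,0)$, and
\[
W_n(t)=\sqrt n\,\big(n^{-1}X_A^{(n)}(t)-y_A(t)\big).
\]
The limiting variance is determined by the Poisson equation of \cite{EIKR},
\begin{equation}\label{eq:poisson}
\cB_{y,0}F_y(z)=-r_3\big(\one_{\{0\}}(z)-e^{-m}\big)-r_4(z-m).
\end{equation}
Its right side equals $(\cU_y-\cD_y)\one(z)-G(y)$.

\begin{lemma}\label{lem:poisson}
A solution of \eqref{eq:poisson} is
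\[
F_y(z)=\frac{r_4}\kappa z+\frac{r_3e^{-m}}\kappa\int_0^1\frac{(1-u)^ze^{mu}-1}u\dd u.
\]
Moreover, $H_{pp}(y,0)=\sigma^2(y)$, where
\begin{equation}\label{eq:sigma}
\sigma^2=r_1+r_3e^{-m}+r_4m+\frac{2r_3e^{-m}}{r_4+\mu}\Big(r_3e^{-m}\int_0^m\frac{e^u-1}u\dd u-r_4m\Big).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
At $p=0$ we have $\partial_pq=-r_4/\kappa$ and, by \eqref{eq:alpha}, $\partial_p\alpha=-r_3e^{-m}/\kappa$. Hence $F_y=-\partial_p\phi_{y,p}|_{p=0}$. Differentiating $\cB\phi=H\phi$ once at $p=0$ gives \eqref{eq:poisson}. Differentiating twice and applying $\pi_y$ gives
\begin{align*}
H_{pp}(y,0)&=\pi_y(\cU_y+\cD_y)\one-2\pi_y(\cU_y-\cD_y-G)F_y\\
&=r_1+r_3e^{-m}+r_4m+2r_3e^{-m}\big(F_y(0)-\pi_yF_y\big),
\end{align*}
where we used $z\pi_y(z)=m\pi_y(z-1)$. Since $\sum_z\pi_y(z)(1-u)^z=e^{-mu}$, we have $\pi_yF_y=r_4m/\kappa$. This gives \eqref{eq:sigma}.
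\end{proof}

\begin{remark}\label{rem:correction}
The variance $\sigma_F$ in \cite[Theorem 2]{EIKR} is computed from a function of the form $u_1\one_{\{0\}}(z)+u_2z$. For such a function and $z\ge2$, equation \eqref{eq:poisson} reads
\[
-\kappa u_2(z-m)=r_3e^{-m}-r_4(z-m).
\]
This can hold for all $z\ge2$ only if $r_3(y)=0$. Accordingly, $\sigma_F(t)$ should be replaced by $\sigma^2(y_A(t))$.
\end{remark}

Let $B$ be a standard Brownian motion. For $t<T^*$ define
\[
W(t)=G(y_A(t))\int_0^t\frac{\sigma(y_A(u))}{G(y_A(u))}\dd B(u).
\]
Since $y_A$ is a $C^1$ diffeomorphism, $G\circ y_A$ is locally absolutely continuous and $G'\circ y_A$ is locally integrable. Integration by parts shows that
\[
\mathrm{d}W(t)=G'(y_A(t))W(t)\dd t+\sigma(y_A(t))\dd B(t).
\]

\begin{theorem}[Functional Central Limit Theorem]\label{thm:fclt}
Suppose Assumption~\ref{ass} holds and $T<T^*$. Then $W_n$ converges weakly to $W$ in $D([0,T],\R)$.

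Furthermore, fix $0<t_1<\dots<t_d\le T$, let $\varrho$ be the density of $(W(t_1),\dots,W(t_d))$, and put $w_i=(k_i-ny_A(t_i))/\sqrt n$. Then
\begin{equation}\label{eq:tv}
\sum_{k,z\in\N^d}\Big|\PP\big(X^{(n)}(t_i)=(k_i,z_i),\ i\le d\big)-\frac{\varrho(w_1,\dots,w_d)}{n^{d/2}}\prod_{i=1}^d\pi_{y_A(t_i)}(z_i)\Big|\to0.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:fclt}]
We first derive \eqref{eq:tv} from Theorem~\ref{thm:local}, and then prove tightness.

\paragraph{Identification of the limit}
Put $t_0=w_0=k_0=z_0=0$, $x_i=k_i/n$ and $G_i=G(y_A(t_i))$. Fix the $z_i$, and let the $w_i$ range over a bounded set. Since $\Theta$ is $C^1$,
\[
\Delta_i:=\cT(x_{i-1},x_i,0)-(t_i-t_{i-1})=\frac1{\sqrt n}\Big(\frac{w_i}{G_i}-\frac{w_{i-1}}{G_{i-1}}+o(1)\Big).
\]
By Lemma~\ref{lem:poisson} and a change of variables,
\[
\Sigma(x_{i-1},x_i,0)\to\Sigma_i:=\int_{t_{i-1}}^{t_i}\frac{\sigma^2(y_A(u))}{G(y_A(u))^2}\dd u.
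\]
By \eqref{eq:sder}, the equation $\cT(x_{i-1},x_i,s)=t_i-t_{i-1}$ has a solution $s=(1+o(1))\Delta_i/\Sigma_i$, and there $nI=n\Delta_i^2/(2\Sigma_i)+o(1)$. At $s=0$ we have $b=0$, $v=G$, $\phi=\one$ and $\psi=\pi_y$. Theorem~\ref{thm:local}(a) thus shows that $\sqrt n$ times the transition probability from $(k_{i-1},z_{i-1})$ to $(k_i,z_i)$ equals
\[
\frac{\pi_{y_A(t_i)}(z_i)}{G_i\sqrt{2\pi\Sigma_i}}\exp\Big\{-\frac1{2\Sigma_i}\Big(\frac{w_i}{G_i}-\frac{w_{i-1}}{G_{i-1}}\Big)^2\Big\}+o(1).
\]
The main term is $\pi_{y_A(t_i)}(z_i)$ times the transition density of $W$.

By the Markov property, the part of \eqref{eq:tv} over any bounded box of $(w,z)$ tends to $0$. By Riemann sum approximation, the Gaussian--Poisson weights have mass close to $1$ inside a large box and small mass outside it. The true probabilities then also have small mass outside the box. This proves \eqref{eq:tv}, and with it the convergence of the finite-dimensional laws of $W_n$.

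\paragraph{Tightness of the sequence $W_n$}
Take $L\in(y_A(T),x^*)$, with $N$ and $\zeta$ as in Section~\ref{sec:local}. For $0\le j\le N$ let
\[
f(j,z)=n\Theta(j/n)-F_{j/n}(z)/G(j/n).
\]
The function $F_y(z)$ and its derivatives with respect to $r$ are $O(1+z)$. Hence
\[
f(j\pm1,z)-f(j,z)=\pm1/G(j/n)+O\big(\omega_j(1+z)\big).
\]
Together with \eqref{eq:poisson}, this gives $\cL f(j,z)=1+O(\omega_j(1+z)^2)$ for $j<N$. Lemma~\ref{lem:apriori} with $s=0$, where $S_j=0$, yields
\begin{equation}\label{eq:drift}
\E\int_0^\zeta|\cL f(\xi(u))-1|\dd u\le C\sum_j\omega_j\le C.
\end{equation}

Queue B is dominated by the $M/M/\infty$ queue obtained by suppressing assisted service. So $X_B^{(n)}(t)$ is stochastically smaller than a Poisson variable with mean $\lambda/\mu$. The expected number of its jumps from $l$ to $l+1$ before time $T$ is then at most $Cn2^{-l}$. Therefore $\sup_{t\le T}X_B^{(n)}(t)=O(\log n)$ in probability.

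Let $\tau_n(t)=\min(t,\zeta/n)$, and consider the martingale
\[
M_n(t)=\frac1{\sqrt n}\Big(f\big(\xi(n\tau_n(t))\big)-f(0,0)-\int_0^{n\tau_n(t)}\cL f(\xi(u))\dd u\Big).
\]
Its largest jump on $[0,T]$ tends to $0$ in probability. The derivative of $\langle M_n\rangle$ is at most $C(1+X_B^{(n)}(t))^3$, which has a bounded second moment. By the Cauchy--Schwarz inequality, the $\frac12$-H\"older norms of $\langle M_n\rangle$ on $[0,T]$ are bounded in probability. Theorem~\ref{thm:tight} shows that $(M_n)$ is $C$-tight.

By \eqref{eq:drift} and the bound on queue B, the process
\[
V_n(t)=\sqrt n\,\Big(\Theta\big(n^{-1}X_A^{(n)}(\tau_n(t))\big)-\tau_n(t)\Big)
\]
satisfies $\sup_{t\le T}|V_n(t)-M_n(t)|\to0$ in probability. It is thus $C$-tight as well. On $\{\zeta\le nT\}$ we have $V_n(T)\ge\sqrt n(\Theta(N/n)-T)\to\infty$, so $\PP(\zeta\le nT)\to0$. On the complement,
\[
W_n(t)=\sqrt n\,\big(y_A(t+V_n(t)/\sqrt n)-y_A(t)\big).
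\]
Since $y_A$ is $C^1$, we get $\sup_{t\le T}|W_n(t)-G(y_A(t))V_n(t)|\to0$ in probability. Hence $(W_n)$ is $C$-tight, and the proof is complete.
\end{proof}

\begin{remark}
Absolute continuity cannot be replaced by continuity, or even by $\frac12$-H\"older continuity. Take $r_3=r_4=0$ and the Weierstrass function
\[
1/r_1(y)=3+\sum_{l\ge1}2^{-l/2}\cos(2^{l+1}\pi y),
\]
so that $y_A(3)=1$. The hitting time $\tau$ of level $n$ is a sum of independent exponential variables with means $1/(nr_1(j/n))$, $0\le j<n$. For $n=2^i$ its mean is $3+(2+\sqrt2)n^{-1/2}$. By Lindeberg's theorem, $\PP(W_n(3)\ge0)=\PP(\tau\le3)$ converges along these $n$ to a number smaller than $\frac12$.
\end{remark}

\section{Discussion}\label{sec:disc}

\subsection*{Notes on buffer design}
Corollary~\ref{cor:tail} gives, with vanishing relative error, the probability that the backlog at time $t$ exceeds a prescribed level. Evaluating it requires only scalar root finding, rapidly convergent series and one-dimensional integrals.

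It also describes the system during such an overflow. In the limit the excess is geometric and independent of queue B, whose law is proportional to $\pi_x(z)\Phi_z(\alpha)$. If $r_3(x)>0$, then $\alpha<0$ and $\Phi_z(\alpha)$ increases strictly in $z$. Queue B is then stochastically \emph{larger} than its frozen equilibrium $\pi_x$. This reflects a feature of the model: a stored pair switches off classical service.

\subsection*{The quantum switch}
For the switch interpretation proposed in \cite{EIKR}, one has $r_3=0$. Then $\alpha=0$ and
\[
H(y,p)=r_1(e^p-1)+r_4m(e^{-p}-1),\qquad\sigma^2=r_1+r_4m.
\]
In this case $e^{p(y,s)}$ is the larger root of a quadratic, and queue B has the limiting law $\pi_x$ even during an overflow.

\subsection*{Limits of the results}
For a system started empty, Theorem~\ref{thm:local} covers only a fixed neighbourhood on the lower side of the fluid limit. We make no claim about the rest of the lower tail, about time horizons growing with $n$, or about the speed of convergence in \eqref{eq:main}. The flux argument also uses the fact that there is a single slow queue.

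\appendix
\section{Additional mathematical details}\label{sec:app}

We state the two standard results quoted above. The first is the continuity theorem for moment generating functions \cite{Cur}, applied after normalising the measures.

\begin{theorem}\label{thm:mgf}
Let $\nu_n$ and $\nu\ne0$ be finite measures on $\R$. If $\int e^{\theta w}\nu_n(\mathrm{d}w)\to\int e^{\theta w}\nu(\mathrm{d}w)<\infty$ for all $\theta$ in a neighbourhood of $0$, then $\nu_n\to\nu$ weakly.
\end{theorem}

A sequence of processes is \emph{$C$-tight} if it is tight in the Skorohod topology and all its limit points have continuous paths. The second result combines Theorem VI.4.13 and Proposition VI.3.26 of \cite{JS}.

\begin{theorem}\label{thm:tight}
Let $M_n$ be locally square-integrable martingales on $[0,T]$ with $M_n(0)=0$. If $(\langle M_n\rangle)$ is $C$-tight and the largest jump of $M_n$ tends to $0$ in probability, then $(M_n)$ is $C$-tight.
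\end{theorem}

\begin{thebibliography}{99}

\bibitem{AM} M.~Assaf and B.~Meerson, Extinction of metastable stochastic populations, \emph{Phys. Rev. E} 81 (2010). arXiv:0907.0070.

\bibitem{BR} R.~R.~Bahadur and R.~Ranga Rao, On deviations of the sample mean, \emph{Ann. Math. Statist.} 31 (1960).

\bibitem{Bak} V.~I.~Bakhtin, Cram\'er asymptotics in the averaging method for systems with fast hyperbolic motions, \emph{Proc. Steklov Inst. Math.} 244 (2004).

\bibitem{CS} N.~R.~Chaganty and J.~Sethuraman, Strong large deviation and local limit theorems, \emph{Ann. Probab.} 21 (1993).

\bibitem{Cur} J.~H.~Curtiss, A note on the theory of moment generating functions, \emph{Ann. Math. Statist.} 13 (1942).

\bibitem{DSL} J.~De Simoi and C.~Liverani, Limit theorems for fast--slow partially hyperbolic systems, \emph{Invent. Math.} 213 (2018). arXiv:1408.5453.

\bibitem{DG1} D.~Dolgopyat and I.~Goldsheid, Local limit theorems for random walks in a random environment on a strip. arXiv:1910.12961.

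\bibitem{DG2} D.~Dolgopyat and I.~Goldsheid, Constructive approach to limit theorems for recurrent diffusive random walks on a strip. arXiv:2008.11072.

\bibitem{EIKR} K.~S.~Elsayed, O.~Izyumtseva, W.~R.~KhudaBukhsh and A.~Rizk, Stochastic analysis of entanglement-assisted quantum communication channels. arXiv:2412.16157.

\bibitem{HW} Y.~Hafouta and B.~Williams, Berry--Esseen theorems, LLT, Edgeworth expansions, and large deviations for locally stationary Markov chains. arXiv:2609.33435.

\bibitem{JS} J.~Jacod and A.~N.~Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.

\bibitem{KKP} H.-W.~Kang, T.~G.~Kurtz and L.~Popovic, Central limit theorems and diffusion approximations for multiscale Markov chain models, \emph{Ann. Appl. Probab.} 24 (2014), 721--759.

\bibitem{Kha} R.~Z.~Khas'minskii, On stochastic processes defined by differential equations with a small parameter, \emph{Theory Probab. Appl.} 11 (1966), 211--228.

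\bibitem{Kif} Y.~Kifer, Large deviations and adiabatic transitions for dynamical systems and Markov processes in fully coupled averaging, \emph{Mem. Amer. Math. Soc.} 201 (2009). arXiv:0710.2405.

\bibitem{KMST} C.~Knessl, B.~J.~Matkowsky, Z.~Schuss and C.~Tier, On the performance of state-dependent single server queues, \emph{SIAM J. Appl. Math.} 46 (1986).

\bibitem{KM} I.~Kontoyiannis and S.~P.~Meyn, Spectral theory and limit theorems for geometrically ergodic Markov processes, \emph{Ann. Appl. Probab.} 13 (2003).

\bibitem{KS} R.~C.~Kraaij and M.~C.~Schlottke, A large deviation principle for Markovian slow-fast systems. arXiv:2011.05686.

\bibitem{Kur} T.~G.~Kurtz, Averaging for martingale problems and stochastic approximation, in \emph{Applied Stochastic Analysis}, Springer, 1992, 186--209.

\bibitem{Lev} N.~Levinson, The asymptotic nature of solutions of linear systems of differential equations, \emph{Duke Math. J.} 15 (1948).

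\bibitem{LL} T.~Li and F.~Lin, Large deviations for two scale chemical kinetic processes. arXiv:1504.03781.

\bibitem{MMR} A.~Mandelbaum, W.~A.~Massey and M.~I.~Reiman, Strong approximations for Markovian service networks, \emph{Queueing Systems} 30 (1998).

\bibitem{Mil} H.~D.~Miller, A convexity property in the theory of random variables defined on a finite Markov chain, \emph{Ann. Math. Statist.} 32 (1961).

\bibitem{Pop} L.~Popovic, Large deviations of Markov chains with multiple time-scales, \emph{Stochastic Process. Appl.} 129 (2019). arXiv:1709.09275.

\bibitem{Rob} P.~Robert, \emph{Stochastic Networks and Queues}, Springer, 2003.

\end{thebibliography}

\end{document}
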